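# Nested Solutions of the Reverse Total Weighted Distance Problem: Twice the Budget Suffices on Cycles with Uniform Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how to shorten the edges of a network when the budget is released in stages and its final size is unknown. A nested family of modifications is called β-competitive if, for every B, its total weighted distance at budget βB is no larger than the optimum for budget B. The best factor is 1 on trees, and 4 on general networks in the worst case. For cycles with uniform costs we prove that it is exactly 2, and we construct a 2-competitive family in O(n³) arithmetic operations, where n is the number of vertices. On every graph containing a cycle, some data rule out any given factor below 2. We also show that the greedy algorithm of Nguyen and Hung for cycles is not exact. Under uniform costs its worst-case factor is exactly 3, and without extra budget it achieves at least one third of the largest possible improvement, which is tight.

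*Keywords.* Reverse optimization - Incremental optimization - Competitive ratio - Tree - Cycle.

## 1. Introduction

A reverse optimization problem asks how to spend a given budget on the parameters of a network so that the network performs best. Since money often arrives in instalments, and completed work cannot be refunded, one would like the solutions for different budgets to extend one another. We first recall earlier work on reverse problems and on nested solutions.

Berman et al. [3] studied how to improve a minisum facility by modifying the network, and Burkard et al. [4] solved the reverse 1-median problem on a cycle in linear time. Nguyen and Hung [11] let every vertex act as both server and client, which gives the reverse total weighted distance problem. They proved it NP-hard, reduced it to a continuous knapsack problem on trees, and proposed a greedy algorithm for cycles. In all these works the budget is known in advance.

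Nested solutions were studied for the k-median problem by Mettu and Plaxton [10] and in a general framework by Lin et al. [9]. Chrobak et al. [5] required the optimal objective value but allowed more facilities. They showed, through the online bidding problem, that the best deterministic factor is 4. We use their criterion. Baxter et al. [1] gave a 4-approximation for adding arcs over time so as to minimize the cumulative length of a shortest path. Bernstein et al. [2] and Disser et al. [6] studied incremental maximization, the latter with an additive slack in the budget.

The present paper starts from the observation that the greedy algorithm of [11] consults the budget only to decide when to stop. Its solutions are therefore nested, and one may ask what nestedness costs. We are not aware of earlier work on this question for the total weighted distance. The doubling method of [5] gives the factor 4, provided that optimal solutions for fixed budgets are available. On cycles with uniform costs we lower this to the best possible factor 2, without solving the problem for any fixed budget. Our algorithm is greedy for an auxiliary score that discounts pairs of vertices whose two routes have nearly equal length. Steering by an auxiliary function is a known idea, used in non-oblivious local search [7, 8].

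Sect. 2 states the problem and treats general networks. Sect. 3 shows that trees are the only graphs with a factor below 2. Sect. 4 contains the main result, on cycles. Sect. 5 determines the exact guarantee of the greedy algorithm of [11] under uniform costs.

## 2. Problem Statement and General Networks

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and weights $w(v)\ge0$. Each edge has a length $\ell(e)>0$, a bound $\bar x(e)\in[0,\ell(e)]$ and a cost $c(e)>0$. The costs are *uniform* if $c\equiv1$. A *modification* is a vector $x$ with $0\le x\le\bar x$. It changes the lengths to $\ell-x$ and costs $\sum_e c(e)x(e)$. For $F\subseteq E$ we write $x(F)=\sum_{e\in F}x(e)$.

Give the unordered pair $p=\{u,v\}$ the *demand* $D_p=w(u)+w(v)$. The total weighted distance of [11] is then $\sum_pD_p\,d(u,v)$. If $d_x$ denotes the modified distance, the *gain* of $x$ is

$$\Lambda(x)=\sum_{p=\{u,v\}}D_p\,\big(d(u,v)-d_x(u,v)\big).$$

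It is continuous and nondecreasing in $x$. Let $\mathrm{OPT}(B)$ be the largest gain of a modification of cost at most $B$.

**Definition 2.1.** *A plan is a family $(x^t)_{t\ge0}$ of modifications such that $x^t$ costs at most $t$ and $x^t\le x^{t'}$ whenever $t\le t'$. For $\beta\ge1$, the plan is β-competitive if*

$$\Lambda(x^{\beta B})\ge \mathrm{OPT}(B)\quad\text{for all }B\ge0.$$

*We denote by $\rho(G)$ the infimum of all $\beta\ge 1$ such that every instance on $G$ with uniform costs has a β-competitive plan.*

The first result adapts the arguments of [5] and serves as our benchmark.

**Theorem 2.2.** *Every instance, with arbitrary costs, has a 4-competitive plan. For each $\beta<4$, some instance with uniform costs on a series-parallel graph has no β-competitive plan.*

*Proof.* For $i\in\mathbb Z$, let $y_i$ be optimal for the budget $2^i$. Let $x^0=0$, and for $t>0$ let $x^t$ be the coordinatewise supremum of the $y_i$ with $2^{i+1}\le t$. It costs at most $t$. If $2^{i-1}<B\le2^i$, then $x^{4B}\ge y_i$. This proves the first claim.

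For the second, fix $\beta<\beta'<4$. We use the lower bound for online bidding [5, Theorem 4(b) of the arXiv version]: there is a $k$ for which no integers $0=b_0<b_1<\dots<b_r=k$ satisfy

$$b_1+\dots+b_i\le\beta'(b_{i-1}+1)\qquad(i=1,\dots,r).\tag{1}$$

Choose $0<\varepsilon\le1/k$ with $\beta\le(1-\varepsilon)\beta'$. Take vertices $u,v,a_1,\dots,a_k$, where $w(u)=1$ and all other weights are 0. The edge $uv$ has length 3 and each edge $ua_j$ has length 1, and these edges have bound 0. The edge $a_jv$ has length $2+(1-\varepsilon)j$ and bound $j$. Among the distances from $u$, only the one to $v$ can change, so

$$\Lambda(x)=\max\Big\{0,\ \max_j\big(x(a_jv)-(1-\varepsilon)j\big)\Big\}.$$

Suppose a plan is β-competitive, and let $T\in\{1,\dots,k\}$. Since $\mathrm{OPT}(T)\ge\varepsilon T$, there is an index $j=j(T)$ with $x^{\beta T}(a_jv)\ge(1-\varepsilon)j+\varepsilon T$. The bound on this edge forces $j(T)\ge T$. Put $b_0=0$ and $b_i=j(b_{i-1}+1)$ until $k$ is reached. By nestedness, $(1-\varepsilon)(b_1+\dots+b_i)\le\beta(b_{i-1}+1)$. This gives (1), a contradiction. □

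## 3. The Problem on Trees

On a tree the gain is linear, $\Lambda(x)=\sum_e a(e)x(e)$, with the efficiencies $a(e)$ of [11, Proposition 3.1]. Reducing the edges fully in nonincreasing order of $a(e)/c(e)$ solves the resulting knapsack problem for all budgets at once. Thus a tree has a 1-competitive plan for any costs. A single cycle already forces the factor 2.

**Theorem 3.1.** *If $G$ is a tree, then $\rho(G)=1$. Otherwise $2\le\rho(G)\le4$.*

*Proof.* Only the lower bound 2 remains. Let $e=uv$ and $e'=u'v$ be consecutive edges of a cycle, and let $K$ be the component of $G-v$ containing $u$ and $u'$. Fix $0<g\le1/2$ and choose the following data.

- The weight of $u$ is 1 and all other weights are 0.
- The edges inside $K$ have length 1. Further, $\ell(e)=3n$ and $\ell(e')=3n-d_K(u,u')+g$. All other edges have length $4n$.
- The bounds are $\bar x(e)=1$, $\bar x(e')=2$, and 0 elsewhere.

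Distances from $u$ to vertices of $K$ never change. The $q\ge1$ vertices outside $K$ are reached through $v$, so

$$\Lambda(x)=q\max\{x(e),\,x(e')-g\}.$$

Suppose a plan is β-competitive with $\beta<2$. For $0<B\le1$ we have $\mathrm{OPT}(B)=qB$, so

$$x^{\beta B}(e)\ge B\quad\text{or}\quad x^{\beta B}(e')\ge B+g .$$

For $B<g$ the second alternative is too expensive. Hence $\lambda=\sup\{B\le1:x^{\beta B}(e)\ge B\}$ is positive, and $x^{\beta B}(e)\ge\lambda$ for every $B>\lambda$.

If $\lambda<1$, then $\beta B\ge\lambda+B+g$ for all $B\in(\lambda,1]$. Letting $B\downarrow\lambda$ gives $\beta\ge2$, a contradiction. So $\lambda=1$.

Now take $B=1+2g$. Then $\mathrm{OPT}(B)\ge q(1+g)$, which forces $x^{\beta B}(e')\ge1+2g$. Also $x^{\beta B}(e)=1$. Therefore $\beta\ge(2+2g)/(1+2g)$, which is false for small $g$. □

## 4. The Problem on Cycles

Let $G$ be a cycle with uniform costs. The upper bounds below use no property of the demands except $D_p\ge0$.

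Each pair $p$ divides $E$ into two arcs. Let $S_p$ be the shorter one for the original lengths, with ties broken arbitrarily, and let $T_p$ be the other. The *gap* of $p$ is $g_p=\ell(T_p)-\ell(S_p)\ge0$. Then

$$\Lambda(x)=\sum_pD_p\,\varphi_p(x),\qquad\varphi_p(x)=\max\{x(S_p),\,x(T_p)-g_p\}.\tag{2}$$

We use (2) to define $\Lambda$ on all nonnegative vectors. This function is convex.

We think of the budget as time, and put $H=\bar x(E)$. A *schedule* is a right-continuous step function $e(t)$, $0\le t<H$, with finitely many steps, that names the edge being shortened at unit speed. This edge must be *available*, meaning $x^t(e(t))<\bar x(e(t))$. With $x^t=\bar x$ for $t\ge H$, a schedule defines a plan.

Define the *discounted efficiency* of an edge at time $t$ by

$$A_t(e)=\sum_{p:\ e\in S_p}D_p\min\{t,g_p\}.$$

Writing $\mathbf 1_e$ for the unit vector of $e$, formula (2) gives

$$\Lambda(t\mathbf 1_e)=A_t(e)+\sum_pD_p\max\{0,t-g_p\}.$$

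So $A_t$ ranks the edges by what each would have gained if all the money spent so far had gone to it alone, regardless of its bound.

> **Algorithm 1** Finds a nested plan on a cycle with uniform costs
>
> **Input:** A cycle with weights, lengths and bounds.
> Compute $S_p$ and $g_p$ for all pairs, using the original lengths. They are never updated.
> At each time $t\in[0,H)$, shorten an available edge with the largest value of $A_t$.
> **Output:** The schedule $e(t)$.

**Example 4.1.** Take a 4-cycle with edges $e_i=v_iv_{i+1}$, lengths $(5,4,5,5)$, bounds $(4,0,0,4)$ and vertex weights $(2,0,1,1)$. With $x_i=x(e_i)$,

$$\Lambda(x)=2x_1+3x_4+3\max\{x_1,x_4-1\}+\max\{0,x_1+x_4-1\}.$$

The optimum for $B=2$ uses only $e_1$, and the optimum for $B=4$ uses only $e_4$, so the optimal solutions are not nested. For $t\le8$ we have $A_t(e_1)=2t+3\min\{t,1\}$ and $A_t(e_4)=3t$. Algorithm 1 shortens $e_1$ on $[0,3)$, then $e_4$ on $[3,7)$, and $e_1$ again on $[7,8)$. It reaches $\mathrm{OPT}(4)=24$ at time $19/4$.

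**Lemma 4.2.** *Algorithm 1 can be carried out with $O(n^3)$ arithmetic operations.*

*Proof.* Sort the gaps. An *event* occurs when $t$ reaches the gap of a pair or an edge ceases to be available. There are $O(n^2)$ events. Between events, each $A_t(e)$ is affine in $t$.

Keep the edges sorted by slope. When $t$ passes $g_p$, the slopes of the edges in $S_p$ all fall by $D_p$, so the order is restored by merging two sorted lists in $O(n)$ operations. Given this order, the upper envelope of the lines of the available edges has at most $n$ pieces and is found in $O(n)$ operations. We follow it until the next event. □

To analyse a schedule, we first replace the optimum by a vector that exceeds the plan in at most one coordinate. Multiplying all lengths, bounds and budgets by a common factor does not affect the selection rule, so it suffices to treat $B=1$.

**Lemma 4.3.** *Consider any schedule, let $1\le\beta<H$, and put $x=x^\beta$. There are a vector $z$ with $0\le z\le x$ and $z(E)\le1$, and an edge $f$ that is available throughout $[0,\beta]$, such that*

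$$y=z+s\mathbf 1_f,\qquad s=1-z(E),$$

*satisfies $\Lambda(y)\ge\mathrm{OPT}(1)$.*

*Proof.* Take an optimal $y^*$ with $y^*(E)=1$, and let $z=\min\{x,y^*\}$ coordinatewise. If $s=0$, take any $f$ with $x(f)<\bar x(f)$. One exists because $\beta<H$.

If $s>0$, then $y^*$ is a convex combination of the vectors $z+s\mathbf 1_f$ with $y^*(f)>x(f)$, the coefficients being $(y^*(f)-x(f))/s$. All these edges are available throughout $[0,\beta]$. By convexity, one of the vectors has gain at least $\Lambda(y^*)$. □

In the situation of Lemma 4.3, put

$$\omega(t)=1-\frac{z(e(t))}{x(e(t))}\in[0,1]\qquad(0\le t<\beta).$$

Let $[\,\cdot\,]$ denote the indicator of a condition. For every $F\subseteq E$,

$$\int_0^\beta\omega(t)\,[e(t)\in F]\,dt=x(F)-z(F).\tag{3}$$

Fix a pair and drop the index $p$. Let $P$ be its arc containing $f$, and let $R$ be its other arc. Write $g_S=0$ and $g_T=g$, and set

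$$m=x(R)-z(R),\qquad\mu=z(P)+s-g_P,\qquad\mu'=z(R)-g_R.$$

Since $x(E)=\beta$ and $z(E)=1-s$, we have $x(P)-z(P)=\beta-1+s-m$. Therefore

$$\varphi(y)=\max\{\mu,\mu'\},\qquad\varphi(x)=\max\{\mu+\beta-1-m,\ \mu'+m\},\tag{4}$$

$$\mu\le1-g_P,\qquad\mu'\ge-g_R.\tag{5}$$

The key inequality holds for each pair separately and for every schedule.

**Lemma 4.4.** *If $\beta=2$, then $\varphi(x)-\varphi(y)\ge J$, where*

$$J=\frac12\int_0^2\omega(t)\min\{t,g\}\big([e(t)\in S]-[f\in S]\big)\,dt.$$

*Proof.* Put $\gamma=\min\{1,g/2\}$. Then $\min\{t,g\}=\min\{t,2\gamma\}$ on $[0,2]$, and $(1-\gamma)g=2\gamma(1-\gamma)$.

We first bound $J$. If $f\in T$, then $R=S$, and (3) gives $J\le\gamma m$. If $f\in S$, then $R=T$ and $J\le0$. In this case (3) and $\omega\le1$ also give

$$J=-\frac12\int_0^2\omega(t)[e(t)\in T]\min\{t,2\gamma\}\,dt\le-\gamma m+\frac12\int_0^{2\gamma}(2\gamma-t)\,dt=\gamma^2-\gamma m.$$

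In both cases $J\le m$. If $\varphi(y)=\mu'$, then (4) yields $\varphi(x)-\varphi(y)\ge m\ge J$, as required.

Suppose now that $\varphi(y)=\mu$. By (4) and (5),

$$\varphi(x)-\varphi(y)\ge\max\{1-m,\ m-1+g_P-g_R\}.$$

We bound this maximum from below by a convex combination of its two terms.

1. If $f\in T$, then $g_P-g_R=g\ge2\gamma$, and the maximum is at least
$$\tfrac{1-\gamma}2(1-m)+\tfrac{1+\gamma}2(m-1+2\gamma)=\gamma m+\gamma^2\ge J.$$
2. If $f\in S$, then $g_P-g_R=-g$, and the maximum is at least
$$\tfrac{1+\gamma}2(1-m)+\tfrac{1-\gamma}2(m-1-g)=\gamma^2-\gamma m\ge J.\qquad\square$$

**Theorem 4.5.** *On a cycle with uniform costs and arbitrary weights, lengths and bounds, Algorithm 1 computes a 2-competitive plan in $O(n^3)$ arithmetic operations. Moreover, $\rho(C)=2$ for every cycle $C$.*

*Proof.* Scale so that $B=1$. If $H\le2$, then $x^2=\bar x$ and there is nothing to prove. Otherwise apply Lemma 4.3 with $\beta=2$. Multiply the inequality of Lemma 4.4 by $D_p$ and sum over all pairs to obtain

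$$\Lambda(x^2)-\mathrm{OPT}(1)\ge\frac12\int_0^2\omega(t)\big(A_t(e(t))-A_t(f)\big)\,dt.\tag{6}$$

Since $f$ is always available, the choice of $e(t)$ makes the integrand nonnegative. The remaining claims are Lemma 4.2 and Theorem 3.1. □

The argument also covers upgrades that must be made one whole edge at a time.

**Corollary 4.6.** *On a cycle with uniform costs, suppose that all reducible edges have the same bound $\delta$. They can be ordered in polynomial time so that, for every $k$, fully reducing the first $2k$ of them (or all, if there are fewer) gains at least as much as fully reducing any $k$ edges.*

*Proof.* Choose as the $j$-th edge an unused reducible edge that maximizes $\int_{(j-1)\delta}^{j\delta}A_t(e)\,dt$, and reduce it fully. Inequality (6) holds for every schedule, so we may apply it after scaling to $k\delta=1$. The interval $[0,2)$ then consists of $2k$ whole steps. On each step $\omega$ is constant and $f$ is unused. Hence each step contributes a nonnegative amount to (6). □

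**Corollary 4.7.** *(a) A cycle with costs in $[c_0,\kappa c_0]$ has a $2\kappa$-competitive plan. (b) A connected graph with exactly one cycle and uniform costs has a 3-competitive plan. Both plans can be computed in polynomial time.*

*Proof.* (a) Let $(x^t)$ be the plan for uniform costs, and use $x^{t/(\kappa c_0)}$ at budget $t$. A modification of cost $B$ removes a total length of at most $B/c_0$, so its gain is at most $\Lambda(x^{2B/c_0})$.

(b) The gain is a linear function of the reductions of the bridges plus a function of the form (2), in which each demand is moved to the corresponding pair of cycle vertices. Give two thirds of the budget to Algorithm 1 and one third to the knapsack order of the bridges. At budget $3B$, each part has gained at least its own optimum for budget $B$. □

## 5. The Greedy Algorithm on Cycles

The costs are again uniform. The *efficiency* $\Delta(e)$ used in [11] is the rate at which the gain grows when $e$ is shortened further. It equals the total demand of the pairs that currently have a shortest path through $e$. Call a schedule *greedy* if, for all but finitely many $t$, the edge $e(t)$ has the largest efficiency among the available edges. This is the selection rule of [11, Algorithm 2].

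While $e$ is being shortened, a pair can switch only to its arc through $e$. Such a switch adds $D_p$ to $\Delta(e)$ and at most $D_p$ to any other efficiency. Thus a chosen edge stays best until it is exhausted, and a greedy schedule with at most $n$ steps exists.

In [11] the output of this algorithm is taken to be optimal, and Theorem 4.5 there relies on this. It can fail even for uniform lengths.

**Example 5.1.** Take a 4-cycle with edges $e_i=v_iv_{i+1}$, all of length 3. The vertex weights are $(2,1,0,0)$, the bounds are $(1,0,0,2)$, and $B=2$. Initially $\Delta(e_1)=6$ and $\Delta(e_4)=5$. The greedy algorithm reduces $e_1$ by 1 and then $e_4$ by 1, which lowers the total weighted distance from 36 to 27. Reducing $e_4$ by 2 lowers it to 26.

The algorithm nevertheless has a constant guarantee, which we determine exactly.

**Theorem 5.2.** *On a cycle with uniform costs, every greedy schedule satisfies*

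$$\Lambda(x^{\beta B})\ge\frac\beta3\,\mathrm{OPT}(B)\qquad\text{for all }B\ge0\text{ and }1\le\beta\le3.$$

*For no $\beta\in[1,3]$ can the constant $\beta/3$ be increased, whatever the rule for breaking ties. In particular, the worst-case competitive factor of the greedy algorithm is exactly 3.*

*Proof.* Scale so that $B=1$. We may assume $\beta<H$, and we use the notation of Lemma 4.3 and (3)–(5).

Fix a pair. The difference between the lengths of its arcs changes at rate $\pm1$. So, except at finitely many times, the pair has a unique shorter arc $Q(t)$, and

$$\varphi(x)=\int_0^\beta[e(t)\in Q(t)]\,dt.$$

Put

$$I=\int_0^\beta\omega(t)\big([e(t)\in Q(t)]-[f\in Q(t)]\big)\,dt,\qquad m^+=\int_0^\beta\omega(t)\,[e(t)\in R,\ Q(t)=R]\,dt.$$

The difference of indicators in $I$ vanishes when $e(t)\in P$. When $e(t)\in R$, it is $1$ if $Q(t)=R$ and $-1$ otherwise. Thus $I=2m^+-m$. Moreover $m^+\le m$ and $m^+\le\varphi(x)$.

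If $\varphi(y)=\mu$, then (4) and $\mu\le1$ give

$$3\varphi(x)\ge(\mu+\beta-1-m)+2m^+\ge\beta\mu+I.$$

If $\varphi(y)=\mu'$, then (4) and $I\le m$ give

$$3\varphi(x)\ge\beta\varphi(x)\ge\beta(\mu'+m)\ge\beta\mu'+I.$$

Summing over the pairs with weights $D_p$, we obtain

$$3\Lambda(x)-\beta\,\mathrm{OPT}(1)\ge\int_0^\beta\omega(t)\big(\Delta(e(t))-\Delta(f)\big)\,dt\ge0,$$

where the efficiencies are those at time $t$. This proves the inequality.

For tightness, take integers $B\ge7$ and $N\ge2$, and put $k=2B$ and $\alpha=2N-3$. The cycle consists of the following parts, in this order:

- a path $U$ of $k$ edges, from a vertex $b$ to a vertex $b'$;
- an edge $h$;
- a path $W'$ with $N$ vertices and total length 1;
- a path $L$ of $k$ edges, from the last vertex of $W'$ to the first vertex of $W$;
- a path $W$ with $N$ vertices and total length 1;
- an edge $f$ back to $b$.

The edge $h$ and the edges of $U$ and $L$ have length $k$, and $\ell(f)=k+4$. The bounds are 1 on the edges of $U$ and $L$, $k$ on $f$, and 0 elsewhere. The weights are $w(b)=\alpha$, $w(b')=\alpha+4$, and 0 elsewhere.

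Suppose that $x(f)=0$ and $|x(U)-x(L)|\le1$. We claim that the shortest paths from $b$ and $b'$ are unique and do not depend on $x$.

- From $b$, the last vertex of $W'$ is reached through $U$, with a margin of $4+x(U)-x(L)>0$. The next vertex of $L$ is reached through $f$, with a margin of at least $2k-7>0$.
- From $b'$, the last vertex of $W$ is reached through $h$, with a margin of $2+x(L)-x(U)>0$. The vertex $b$ is reached through $U$.

These facts determine both shortest path trees and prove the claim.

Let $U_i$ be the $i$-th edge of $U$ counted from $b$, and let $L_i$ be the $i$-th edge of $L$ counted from $W$. Counting the vertices served through each edge gives

$$\begin{aligned}
\Delta(U_i)&=\alpha(N+k-i+1)+(\alpha+4)i=\alpha(N+k+1)+4i,\\
\Delta(L_i)&=\alpha(k-i)+(\alpha+4)(N+i-1)=\alpha(N+k+1)+4i+2,\\
\Delta(f)&=\alpha(N+k-1).
\end{aligned}$$

Hence every greedy schedule exhausts $L_k,U_k,L_{k-1},U_{k-1},\dots,L_1,U_1$ in this order, and our supposition on $x$ remains valid up to time $2k$. Since $\beta B\le2k$,

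$$\Lambda(x^{\beta B})\le\beta B\,\big(\alpha(N+k+1)+4k+2\big).$$

On the other hand, reducing $f$ by $B$ lowers by at least $B-6$ every distance from $b$ to $W$, from $b$ to $W'$, and from $b'$ to $W$. Thus $\mathrm{OPT}(B)\ge3\alpha N(B-6)$. Letting first $N\to\infty$ and then $B\to\infty$, the resulting upper bound on $\Lambda(x^{\beta B})/\mathrm{OPT}(B)$ tends to $\beta/3$. □

In this instance, almost all the efficiency of $U$ and $L$ comes from pairs with gap at most 6. The discount in Algorithm 1 is designed to stop such pairs from attracting the budget.

## 6. Conclusion

We have measured the extra budget needed when reductions of the total weighted distance must be nested. Under uniform costs, the best factor is 1 on trees, 2 on cycles, and 4 in the worst case over general networks. On such cycles the greedy algorithm of [11] needs the factor 3, while discounting each pair by its gap attains 2 in $O(n^3)$ arithmetic operations.

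Two cases are left open. For cycles with arbitrary costs we only know that the best factor lies between 2 and 4. For unicyclic graphs with uniform costs we only know that it lies between 2 and 3.
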